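\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tPhi}{\overline{\Phi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\Large\textbf{Exact range of validity of the joint limit law for drift estimators in a non-ergodic Gaussian Vasicek-type model}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $dX_t=\theta(\mu+X_t)dt+dG_t$ be observed on $[0,T]$, with $\theta>0$ and $G$ Gaussian. Under five conditions on the covariance of $G$, Es-Sebaiy and Es.Sebaiy proved that the normalized errors of the least squares-type estimators of $\theta$ and $\mu$ converge jointly to a Cauchy-type variable and an independent normal variable. We keep these conditions and assume that the denominator of the Cauchy-type limit is not deterministic. We find necessary and sufficient conditions on $(x_T,u_T)$ for the limit law to give the joint tail probabilities with vanishing \emph{relative} error at all levels up to $x_T$ and $u_T$. For fractional Brownian motion with index $H\in(0,1)$ they read $x_T=o(e^{\theta T}/T)$, $u_T=o(T^{H\wedge(1-H)})$ and $x_Te^{u_T^2/2}=o(T^{H-1}e^{\theta T})$. We also obtain a two-term equivalent of the joint tail, valid at every level for the estimator of $\mu$ and at levels up to $e^{\theta'T}$, $\theta'<\theta$, for the absolute normalized error on $\theta$. In particular, the tail of the estimator of $\mu$ is asymptotically the sum of a normal tail and an explicit heavy tail, uniformly on the half-line. Subfractional and bifractional noises are treated as well.
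\end{abstract}

\noindent{\bf AMS Classification Numbers:} 60F10; 60G15; 60G22; 62F12; 62M09.

\section{Introduction}

Throughout the paper, $G=\{G_t,t\geq0\}$ is a continuous centered Gaussian process with $G_0=0$ whose increments are controlled as follows.
\begin{itemize}
\item[$(\A_1)$] For some $c>0$ and $\gamma\in(0,1)$, $E[(G_t-G_s)^2]\leq c|t-s|^{2\gamma}$ for all $s,t\geq0$.
\end{itemize}
The non-ergodic Vasicek-type process driven by $G$ solves
\begin{equation}\label{GV}
X_0=0,\qquad dX_t=\theta(\mu+X_t)dt+dG_t,\qquad \theta>0,\ \mu\in\R.
\end{equation}
Put $\overline X=\frac1T\int_0^TX_tdt$ and $D=\int_0^T(X_t-\overline X)^2dt$. The least squares-type estimators (LSEs) of $\theta$, $\mu$ and $\alpha:=\theta\mu$ studied by Es-Sebaiy and Es.Sebaiy \cite{EE} can be written
\begin{equation}\label{LSE}
\widetilde\theta_T=\frac{X_T(X_T-2\overline X)}{2D},\qquad
\widetilde\mu_T=\frac{2D}{T(X_T-2\overline X)}-\overline X,\qquad
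\widetilde\alpha_T=\widetilde\theta_T\widetilde\mu_T.
\end{equation}
Their limit law involves
\[
Y_t:=e^{-\theta t}\int_0^te^{\theta s}dG_s,\qquad W:=\mu+\theta\int_0^\infty e^{-\theta s}G_sds,
\]
where the first integral is defined by integration by parts. The remaining assumptions of \cite{EE} concern limits as $T\to\infty$.
\begin{itemize}
\item[$(\A_2)$] $E(G_T^2)\sim\lambda^2T^{2\eta}$ for some $\lambda>0$ and $\eta\in(0,1)$.
\item[$(\A_3)$] $E(Y_T^2)\to\sigma^2$ for some $\sigma>0$.
\item[$(\A_4)$] $E(G_sY_T)\to0$ for each $s\geq0$.
\item[$(\A_5)$] $E(G_sG_T)=o(T^\eta)$ for each $s\geq0$, and $E(G_TY_T)=o(T^\eta)$.
\end{itemize}
The main theorem of \cite{EE} states that, under $(\A_1)$--$(\A_5)$,
\begin{equation}\label{old}
\left(e^{\theta T}(\widetilde\theta_T-\theta),\,T^{1-\eta}(\widetilde\mu_T-\mu)\right)\overset{Law}{\longrightarrow}\left(\CC,\frac\lambda\theta N'\right),\qquad \CC:=\frac{2\theta\sigma N}{W},
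\end{equation}
where $N,N'$ are standard normal and $N,N',G$ are independent. The same holds with $\widetilde\alpha_T-\alpha$ and $\lambda N'$ in the second components. The variable $\CC$ is of Cauchy type only when its denominator is random, so we also assume
\begin{itemize}
\item[$(\A_6)$] $v^2:=\Var(W)>0$.
\end{itemize}
We write $p_0:=(2\pi v^2)^{-1/2}e^{-\mu^2/(2v^2)}$ for the density of $W$ at zero, and $\tPhi(u):=P(N>u)$.

Convergence in law does not give the size of a probability that tends to zero with $T$, such as the error of a test at a shrinking level. Our aim is to determine exactly how far into the tails (\ref{old}) remains correct. This requires an accurate normalization, so we set $\ell_T^2:=E[(G_T-2Y_T)^2]\sim\lambda^2T^{2\eta}$ and
\[
\Theta_T:=e^{\theta T}(\widetilde\theta_T-\theta),\qquad
M_T^\mu:=\frac{\theta T-2}{\ell_T}(\widetilde\mu_T-\mu),\qquad
M_T^\alpha:=\frac{\theta T-2}{\theta\ell_T}(\widetilde\alpha_T-\alpha).
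\]
For $M=M^\mu$ or $M=M^\alpha$, the relative error of the limit law up to the levels $x_T,u_T\geq1$ is
\[
\mathcal E_T(M):=\max_{i,j\in\{-1,1\}}\ \sup_{0\leq x\leq x_T,\ 0\leq u\leq u_T}
\left|\frac{P(i\Theta_T>x,\ jM_T>u)}{P(\CC>x)\,\tPhi(u)}-1\right|.
\]
The theorem of \cite{EE} amounts to $\mathcal E_T(M)\to0$ for bounded $x_T$ and $u_T$. Under $(\A_1)$--$(\A_6)$ we prove the following.

Theorem \ref{thm-range} gives three conditions on $(x_T,u_T)$ which together are necessary and sufficient for $\mathcal E_T(M^\mu)\to0$. They allow $x_T$ to grow exponentially. For $M^\alpha$ and $u_T=o(T^{1-\eta})$ it gives similar conditions, which are sufficient for every $\mu$ and necessary when $\mu\neq0$.

Theorem \ref{thm-global} gives an equivalent of $P(|\Theta_T|\geq x,\ \pm M_T^\mu>u)$ for $x\leq e^{\theta'T}$, $\theta'<\theta$, with no restriction on $u\geq0$. For $x=0$ it becomes
\begin{equation}\label{level}
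P(\pm M_T^\mu>u)=(1+o(1))\left(\tPhi(u)+\frac{2\theta\sigma^2p_0\,Te^{-\theta T}}{\ell_T(1+u)}\right)\quad\mbox{uniformly in }u\geq0.
\end{equation}

For the three noises considered in \cite{EE}, the conditions for $\mathcal E_T(M^\mu)\to0$ reduce to
\begin{equation}\label{range-h}
x_T=o\left(e^{\theta T}/T\right),\qquad x_Te^{u_T^2/2}=o\left(T^{h-1}e^{\theta T}\right),\qquad u_T=o\left(T^{h\wedge(1-h)}\right),
\end{equation}
where $h$ is the index of self-similarity.

\medskip\noindent\emph{\underline{Fractional Vasicek process}}:\\
Limit laws of the LSEs are given in \cite{XY} for $H\geq\frac12$ and in \cite{EE} for all $H$. We obtain (\ref{range-h}) with $h=H\in(0,1)$. By (\ref{level}), the normal approximation of $M_T^\mu$ alone lasts until about $\sqrt{2\theta T}$. For $H\neq\frac12$, asymptotic independence therefore breaks down much earlier (Section \ref{sec-f}).

\medskip\noindent\emph{\underline{Subfractional Vasicek process}}:\\
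The increments are not stationary when $H\neq\frac12$, but the range is again (\ref{range-h}) with $h=H$ (Section \ref{sec-s}).

\medskip\noindent\emph{\underline{Bifractional Vasicek process}}:\\
Here (\ref{range-h}) holds with $h=HK$, for $H\in(0,1)$ and $K\in(0,1]$ (Section \ref{sec-b}).

\medskip
Let us place these results among earlier ones. In the model without intercept, the Cauchy limit was proved in \cite{BEO} for fractional noise and in \cite{EEO} for general Gaussian noise. Chen, Gao and Li \cite{CGL} established versions of (\ref{old}) for seven further noises. Some of these need a power of $T$ in $(\A_3)$ and are not covered here. Maximum likelihood in the non-ergodic fractional Vasicek model is studied in \cite{LR}. The limit theorems in these works concern convergence in law.

Small probabilities have been studied for Brownian noise and for independent innovations. Bercu, Coutin and Savy \cite{BCS} proved sharp large deviations for the maximum likelihood estimator of the explosive Ornstein-Uhlenbeck process. Their rate function has a flat part at height $\theta$, which reflects the cost $e^{-\theta T}$ of preventing the explosion. The same mechanism produces the second term in (\ref{level}). Joint large deviations in the ergodic Brownian Vasicek model are due to Bercu and Richou \cite{BR}. Cram\'er-type moderate deviations, that is, relative error results in a growing range, were obtained for explosive autoregression in \cite{JWY}, for the discretely observed Ornstein-Uhlenbeck process in \cite{JLZ}, and for self-normalized estimators in the explosive Brownian Vasicek model in \cite{JPW}. We are not aware of a published necessary and sufficient range for (\ref{old}), or of a formula such as (\ref{level}), even for Brownian noise. A sum of a normal tail and a heavy tail is familiar from sums of heavy-tailed variables \cite{Nagaev,PSZW}, and we borrow from that theory the idea of splitting a deviation according to its cause.

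Section \ref{sec-aux} expresses the LSEs as rational functions of one Gaussian variable of size $e^{\theta T}$ and derives estimates by conditioning on it. The two theorems are proved in Section \ref{sec-main} and applied in Section \ref{sec-app}. The Appendix collects the facts on Gaussian conditioning that we use.

\section{Notations and auxiliary results}\label{sec-aux}

In Sections \ref{sec-aux} and \ref{sec-main}, $(\A_1)$--$(\A_6)$ are in force and $T$ is large. We usually drop the subscript $T$. The letters $C,c$ denote positive constants independent of $T$, and $\|\cdot\|_2$ is the norm of $L^2(\Omega)$. We write $a\asymp b$ when $ca\leq b\leq Ca$. With the convention $G_t=0$ for $t<0$, we have
\begin{equation}\label{Y}
Y_t=\theta\int_0^\infty e^{-\theta s}(G_t-G_{t-s})ds,\qquad G_t=Y_t+\theta\int_0^tY_sds.
\end{equation}
Let $\kappa:=1-\frac2{\theta T}$ and $\overline Y:=\frac1T\int_0^TY_tdt=\frac{G_T-Y_T}{\theta T}$. We use the Gaussian variables
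\[
U:=Y_T-\frac{G_T}{\theta T},\qquad b:=\mu+\frac{G_T}{\theta T},\qquad Z:=\frac{G_T-2Y_T}{\ell},\qquad \xi:=\kappa X_T-U+b,
\]
and the quadratic functionals
\begin{gather*}
Q:=\int_0^T(Y_t-\overline Y)^2dt,\qquad S:=2\theta\kappa Q-(\mu+2\overline Y)^2,\\
\Lambda:=U^2+b^2+(\mu+2\overline Y)^2+2\theta Q.
\end{gather*}
The variable $Z$ is standard normal. We have $U^2+b^2+|S|\leq\Lambda$, and $\Lambda$ is the squared norm of a Gaussian element of $\R^3\times L^2([0,T])$. The dependence on $Z$ is measured by the two numbers
\begin{equation}\label{rho}
\varrho_T:=|\Cov(W,Z)|+|\Cov(U,Z)|,\qquad \omega_T:=\int_0^T\Cov(Y_t-\overline Y,Z)^2dt.
\end{equation}

\begin{lemma}\label{lem-second}
We have $\sup_t\|Y_t\|_2<\infty$ and $\omega\leq EQ$. As $T\to\infty$,
\[
\|G_T/T\|_2+\|\overline Y\|_2\to0,\qquad \frac{EQ}T\to\sigma^2,\qquad \ell\sim\lambda T^\eta,\qquad \|\xi-\kappa e^{\theta T}W\|_2=O(1).
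\]
Moreover $\Cov(Y_T,W)\to0$, and the covariance matrix of $(U,W,Z)$ tends to $\operatorname{diag}(\sigma^2,v^2,1)$. In particular $\varrho\to0$.
\end{lemma}

\begin{proof}
The bounds on $Y_t$, $G_T/T$ and $\overline Y$ follow from (\ref{Y}) and $(\A_1)$. Then $(\A_3)$ gives the limit of $EQ/T=\frac1T\int_0^TE(Y_t^2)dt-E(\overline Y^2)$, and $(\A_2)$ gives the equivalent of $\ell$. The Cauchy-Schwarz inequality gives $\omega\leq EQ$. Solving (\ref{GV}), we find
\[
X_T=e^{\theta T}W-\mu-\theta\int_0^\infty e^{-\theta s}(G_{T+s}-G_T)ds,
\]
and the integral is bounded in $L^2(\Omega)$. This proves the estimate on $\xi$. Finally, $Y_T$ and $G_T/T^\eta$ are bounded in $L^2(\Omega)$, and $W-\mu$ lies in the closed linear span of the $G_s$. The statements on covariances therefore follow from $(\A_3)$--$(\A_5)$.
\end{proof}

The next lemma is a pathwise computation.

\begin{lemma}\label{lem-id}
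Put $\Delta:=(\widetilde\theta_T-\theta)/\theta$, so that $\Theta=\theta e^{\theta T}\Delta$. Almost surely, $\xi^2+S>0$ and
\begin{equation}\label{id}
\Delta=\frac{2U\xi+U^2-b^2-S}{\xi^2+S},\qquad M^\mu=Z+\frac{R^\mu}\ell,\qquad M^\alpha=Z+\frac{R^\alpha}\ell,
\end{equation}
where
\begin{equation}\label{R}
R^\mu:=\frac{S+(U+b)^2}{\xi+U+b},\qquad R^\alpha:=R^\mu+\Delta\left(\ell Z+R^\mu+\mu(\theta T-2)\right).
\end{equation}
For $0<|\varepsilon|\leq1$ and $F_\varepsilon:=U^2+\varepsilon\left(U^2-b^2-(1+\varepsilon)S\right)$,
\begin{equation}\label{event}
\{\Delta/\varepsilon>1\}=\left\{(\varepsilon\xi-U)^2<F_\varepsilon\right\}\subset\left\{|\varepsilon\xi|\leq3(U^2+|\varepsilon|\Lambda)^{1/2}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{GV}), $\overline X=\frac{X_T}{\theta T}-b$. Hence
\begin{equation}\label{id1}
\kappa X_T=\xi+U-b,\qquad X_T-2\overline X=\xi+U+b.
\end{equation}
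The last variable is a non-degenerate Gaussian for large $T$, so it is almost surely nonzero. Since $X_0=0$, this forces $D>0$.

By (\ref{GV}) and (\ref{Y}), $V:=X-Y$ is continuously differentiable, with $V_0=0$ and $V'=\theta(\mu+X+Y)$. Its time average is thus $\overline V=\frac{V_T}{\theta T}-\mu-2\overline Y$. Since $V-\overline V$ has integral zero,
\[
\theta(D-Q)=\theta\int_0^T(V_t-\overline V)(X_t+Y_t-\overline X-\overline Y)dt=\int_0^T(V_t-\overline V)V_t'dt=\frac12V_T^2-\overline VV_T.
\]
Therefore $2\theta D=\kappa V_T^2+2(\mu+2\overline Y)V_T+2\theta Q$. As $\xi=\kappa V_T+\mu+2\overline Y$, we get
\begin{equation}\label{id2}
2\theta\kappa D=\xi^2+S.
\end{equation}
Inserting (\ref{id1}) and (\ref{id2}) in (\ref{LSE}) gives $\widetilde\theta_T=\theta\,\frac{(\xi+U)^2-b^2}{\xi^2+S}$ and
\[
\ell M^\mu=\frac{\xi^2+S}{\xi+U+b}-\kappa(X_T-G_T)=R^\mu-2U+\kappa G_T=R^\mu+G_T-2Y_T.
\]
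The formula for $M^\alpha$ follows from $(\widetilde\alpha_T-\alpha)/\theta=(1+\Delta)(\widetilde\mu_T-\mu)+\mu\Delta$. To get the equality in (\ref{event}), multiply $\varepsilon(\Delta-\varepsilon)>0$ by $\xi^2+S$ and complete the square. The inclusion follows from $F_\varepsilon\leq U^2+2|\varepsilon|\Lambda$.
\end{proof}

We denote by $P^w$ and $E^w$ the conditional law and expectation given $Z=w$. Conditional laws are always those given by the regression formula (\ref{reg}). That formula yields
\begin{equation}\label{mom}
E^wQ=EQ-\omega+w^2\omega,\qquad E^wU^2\leq C+w^2\varrho^2,\qquad E^w\Lambda\leq C(T+w^2+w^2\omega).
\end{equation}
In particular $E^w\Lambda\leq CT(1+w^2)$.

\begin{lemma}\label{lem-bounds}
There is $C$ such that, for large $T$ and all $w\in\R$,
\begin{align}
P^w(|\Delta|>\varepsilon)&\leq C\varepsilon^{-1}e^{-\theta T}\left(1+w^2\varrho^2+\varepsilon(T+w^2+w^2\omega)\right)^{1/2},&&0<\varepsilon\leq1,\label{bD}\\
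P^w(|R^\mu|\geq y)&\leq C(1+w^2)Te^{-\theta T}y^{-1},&&y>0,\label{bmu}\\
P^w(|R^\alpha|>y)&\leq C(1+w^2)Te^{-\theta T}\left(y^{-1}+y^{-1/2}\right),&&0<y\leq T.\label{balpha}
\end{align}
\end{lemma}

\begin{proof}
Under $P^w$, the variances of $\xi$ and $\xi+U+b$ do not depend on $w$. By Lemma \ref{lem-second} they are equivalent to $v^2e^{2\theta T}$. Apply (\ref{small}) under $P^w$ to the last event in (\ref{event}), and to the event $\{|\xi+U+b|\leq2\Lambda/y\}$, which contains $\{|R^\mu|\geq y\}$. With (\ref{mom}), this gives (\ref{bD}) and (\ref{bmu}).

Now let $y\leq T$. If $Z=w$ and $|R^\mu|\leq y/2$, then (\ref{R}) gives $|R^\alpha|\leq y/2+C_0T(1+|w|)|\Delta|$ for a constant $C_0\geq1$. So $|R^\alpha|>y$ implies either $|R^\mu|>y/2$ or $|\Delta|>\varepsilon:=y/(2C_0T(1+|w|))$. By (\ref{bD}), the second event has probability at most $C(1+|w|)e^{-\theta T}(\varepsilon^{-1}+\sqrt{T/\varepsilon})$. This proves (\ref{balpha}).
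\end{proof}

The following lemma shows that preventing the explosion has almost no effect on the other variables in (\ref{id}).

\begin{lemma}\label{lem-couple}
Let $\mathbb Q$ be $P$, or $P^w$ with $w=w_T$ such that $w^2=O(T)$ and $w\varrho\to0$. Let $\Xi$ be $\xi$ or $\xi+U+b$, let $f$ be its density under $\mathbb Q$, and let $z=z_T=o(e^{\theta T})$. Then $e^{\theta T}f(z)\to p_0$. Moreover, $\mathbb Q$ and $\mathbb Q(\,\cdot\mid\Xi=z)$ can be coupled so that the difference between the two values of $(U,b,\overline Y,Z,\sqrt{Q/T})$ tends to zero in probability.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-second}, the mean and variance of $e^{-\theta T}\Xi$ under $\mathbb Q$ tend to $\mu$ and $v^2$. This gives the first claim. In the coupling (\ref{reg}), a Gaussian variable $\chi$ is changed by $\Cov_{\mathbb Q}(\chi,e^{-\theta T}\Xi)$ times a factor which does not depend on $\chi$ and is bounded in $L^2$. Since $\varrho\to0$,
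\[
\Cov_{\mathbb Q}(\chi,e^{-\theta T}\Xi)=\Cov(\chi,W)+o(1)\|\chi\|_2
\]
uniformly in $\chi$. The right-hand side tends to zero for $\chi=U,b,\overline Y,Z$. The change in $\sqrt{Q/T}$ is at most the absolute value of the same factor times $(\frac1T\int_0^T\Cov(Y_t,W)^2dt)^{1/2}+o(1)$, which also tends to zero.
\end{proof}

\begin{lemma}\label{lem-heavy}
Let $k=k_T\to\infty$ and $j\in\{-1,1\}$.

\noindent(a) If $y=y_T\to\infty$, then
\[
P(jR^\mu>y)\sim P\left(jR^\mu>y,\ |\Delta|>1/T,\ |Z|\leq k\right)\sim\frac{2\theta\sigma^2p_0\,Te^{-\theta T}}y.
\]
(b) If $\varepsilon=\varepsilon_T\to0$ and $T\varepsilon\to\infty$, then $P(|\Delta|>\varepsilon,\ |Z|\leq k)\geq ce^{-\theta T}\sqrt{T/\varepsilon}$ for large $T$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-app}, $Q/T$ is bounded in $L^2(\Omega)$. It suffices to argue along sequences on which $Q/T$ converges in law to some $q\geq0$, and then $Eq=\sigma^2$.

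(a) Condition on $\Xi=\xi+U+b=jTs/y$, and let $f$ be the density of $\Xi$. Then
\[
\frac{ye^{\theta T}}TP(jR^\mu>y)=\int_\R e^{\theta T}f\Big(\frac{jTs}y\Big)\,P\left(\frac{S+(U+b)^2}{Ts}>1\ \Big|\ \Xi=\frac{jTs}y\right)ds.
\]
The event in the integrand implies $2\Lambda/T\geq|s|$. By (\ref{dom}), the integrand is at most $C\min(1,s^{-2})$. By Lemma \ref{lem-couple}, it converges to $p_0P(2\theta q/s>1)$ for almost every $s$. The integral therefore tends to $2\theta p_0Eq=2\theta\sigma^2p_0$.

For fixed $s>0$, under the conditional law, $U$, $b$, $Z$ and $S/T$ are tight and $\xi/T\to0$ in probability. On the event in the integrand, the numerator of $\Delta$ in (\ref{id}) is thus less than $-Ts/2$, outside a set of vanishing probability. The denominator is $o(T^2)$ in probability. Adding the constraints $|\Delta|>1/T$ and $|Z|\leq k$ therefore does not change the limit of the integrand. For $s<0$ that limit is already zero.

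(b) Given $\xi=s\sqrt{T/\varepsilon}$ with $s\neq0$, Lemma \ref{lem-couple} and (\ref{id}) show that $Z$ is tight and that $\Delta/\varepsilon\to-2\theta q/s^2$ in law. By Fatou's lemma,
\[
\liminf e^{\theta T}\sqrt{\varepsilon/T}\,P(|\Delta|>\varepsilon,\ |Z|\leq k)\geq p_0\int_\R P(2\theta q>s^2)ds>0.\qedhere
\]
\end{proof}

\section{Tail behavior of the LSEs}\label{sec-main}

We first find where the limit law is accurate, and then give an approximation that needs no bound on the level $u$.

\subsection{Range of validity of the asymptotic distribution}

In order to treat both pairs of estimators at once, let $(M,R,\nu)$ stand for $(M^\mu,R^\mu,1)$ or for $(M^\alpha,R^\alpha,\frac12)$. With $\hat x=x\vee1$ and $\hat u=u\vee1$, define
\[
J_1(x,u):=xe^{-\theta T}(T+u^2\omega),\qquad J_2(x,u):=\hat x\,\hat u^{1-\nu}e^{\hat u^2/2}\,T^{1-\nu\eta}e^{-\theta T},
\]
and, for $u\geq0$,
\[
\psi_\nu(u):=Te^{-\theta T}\left((1+u)\ell\right)^{-\nu}.
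\]
The law of $\CC$ is symmetric and continuous, with support $\R$. The event $\{\CC>x\}$ means that $W$ lies between $0$ and $2\theta\sigma N/x$. By dominated convergence,
\begin{equation}\label{Ctail}
P(\CC>x)\sim\frac{2\theta p_0E|\sigma N|}x\qquad\mbox{as }x\to\infty.
\end{equation}
Since $\tPhi(u)\asymp e^{-u^2/2}/(1+u)$, it follows that
\begin{equation}\label{J2}
\frac{\psi_\nu(u)}{P(\CC>x)\tPhi(u)}\asymp J_2(x,u)\qquad\mbox{uniformly in }x,u\geq0.
\end{equation}

Two lemmas are needed. The first describes $\Theta$ when $Z$ is large.

\begin{lemma}\label{lem-cond}
Let $T\to\infty$ along a sequence and fix $i,j\in\{-1,1\}$. Let $x\geq0$ and $u\geq-1$ depend on $T$, with $u^2=O(T)$.

\noindent(a) If $u\Cov(W,Z)\to a$ and $u\Cov(U,Z)\to a'$, then the law of $\Theta$ given $jZ>u$ converges to that of $2\theta(\sigma N+ja')/(W+ja)$.

\noindent(b) If $u\varrho\to0$ and $J_1(x,u)\to0$, then $P(i\Theta>x\mid jZ>u)\sim P(\CC>x)$.

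\noindent(c) If $u\varrho\to0$, $\liminf u>0$ and $J_1(x,u)\asymp1$, then
\[
\limsup\frac{P(\Theta>x\mid jZ>u)}{P(\CC>x)}<1.
\]
\end{lemma}

\begin{proof}
For bounded $x$, (b) follows from (a). In (c), $x\to\infty$ because $T+u^2\omega=O(T^2)$. Passing to subsequences, we may thus assume $x\to\infty$ in both (b) and (c). In these two cases put $\varepsilon:=xe^{-\theta T}/\theta$, so that $\varepsilon T=O(1)$.

\emph{Step 1: conditioning on the value of $Z$.} We first prove the three statements with $P^w$ in place of $P(\,\cdot\mid jZ>u)$, where $w=j(u+t)$ and $t=t_T\geq0$ is any bounded sequence.

In case (a), Lemma \ref{lem-second} shows that $(U,e^{-\theta T}\xi)$ converges in law under $P^w$ to $(\sigma N+ja',W+ja)$. Since $E^w\Lambda=O(T^2)$, the claim follows from (\ref{id}).

In cases (b) and (c), let $f$ be the density of $\xi$ under $P^w$. By (\ref{event}) with $i\varepsilon$ in place of $\varepsilon$,
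\begin{equation}\label{int}
\varepsilon e^{\theta T}P^w(i\Theta>x)=\int_\R e^{\theta T}f(is/\varepsilon)\,P^w\left((s-U)^2<F_{i\varepsilon}\mid\xi=is/\varepsilon\right)ds.
\end{equation}
By (\ref{mom}), $E^w(U^2+\varepsilon\Lambda)$ is bounded. Hence (\ref{event}) and (\ref{dom}) bound the integrand by $C\min(1,s^{-2})$.

Along a subsequence, $(U,2\theta\varepsilon Q)$ converges in law under $P^w$ to a pair $(U_*,q_*)$. Here $U_*$ has the law of $\sigma N$ and $q_*\geq0$. By uniform integrability, $Eq_*=\lim2\theta\varepsilon E^wQ$. Since $w^2=O(T)$, Lemma \ref{lem-second} gives $E^w(U^2+b^2+(\mu+2\overline Y)^2)=o(T)$. Consequently $(U,F_{i\varepsilon})\to(U_*,U_*^2-iq_*)$ in law.

For fixed $s$ we have $s/\varepsilon=o(e^{\theta T})$. By Lemma \ref{lem-couple}, the same convergence holds after conditioning on $\xi=is/\varepsilon$, and $e^{\theta T}f(is/\varepsilon)\to p_0$. By Fubini's theorem, $P((s-U_*)^2=U_*^2-iq_*)=0$ for almost every $s$. The integral in (\ref{int}) therefore tends to $2p_0E\sqrt{(U_*^2-iq_*)_+}$. With (\ref{Ctail}), we obtain
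\begin{equation}\label{lim}
\frac{P^w(i\Theta>x)}{P(\CC>x)}\longrightarrow\frac{E\sqrt{(U_*^2-iq_*)_+}}{E|U_*|}.
\end{equation}
In case (b), $q_*=0$ and the limit is $1$. In case (c), (\ref{mom}) and $\omega\leq EQ$ give
\[
E^wQ\geq\max\left\{(1\wedge w^2)EQ,\ w^2\omega\right\}\geq c(T+u^2\omega).
\]
So $Eq_*>0$, and for $i=1$ the limit in (\ref{lim}) is less than $1$.

\emph{Step 2: integration over $w$.} Since the bounded sequence $t_T$ was arbitrary, the conclusions of Step 1 hold uniformly for $t$ in any compact interval. By log-concavity of $\tPhi$,
\[
P(jZ-u>t\mid jZ>u)=\frac{\tPhi(u+t)}{\tPhi(u)}\leq\frac{\tPhi(t-1)}{\tPhi(-1)}.
\]
The overshoot $jZ-u$ is thus uniformly integrable, and (a) follows. In cases (b) and (c), (\ref{bD}) bounds the left-hand side of (\ref{lim}) by $C(1+t)$ for all $t\geq0$. This gives (b). It also gives (c), because the overshoot lies in $[0,1]$ with probability at least $1/3$.
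\end{proof}

The second lemma compares $M$ with $Z$.

\begin{lemma}\label{lem-sand}
Let $u\geq0$, $0<\delta\leq1$ and $\tau:=\delta/(1+u)$. If $M=M^\alpha$, assume $u\ell\leq T$. There are events $B_1,B_2$ such that, for $j=\pm1$,
\[
\{jZ>u+\tau\}\setminus B_1\subset\{jM>u\}\subset\{jZ>u-\tau\}\cup B_1\cup B_2,
\]
and, with $C$ independent of $u$ and $\delta$,
\[
P(B_1)\leq\frac{C\psi_\nu(u)}{\delta(1+u)},\qquad P(B_2)\leq\frac{C\psi_\nu(u)}\delta.
\]
\end{lemma}

\begin{proof}
Take $B_1:=\{|R|>\tau\ell,\ |Z|\geq u/2\}$ and $B_2:=\{|R|>\ell\max(\tau,u/2)\}$. The inclusions follow from $M=Z+R/\ell$. By (\ref{bmu}) or (\ref{balpha}),
\[
P(B_1)\leq C\delta^{-1}(1+u)^2\psi_\nu(u)\,E\left[(1+Z^2)\mathbf 1_{\{|Z|\geq u/2\}}\right],
\]
and the expectation is at most $C(1+u)^{-3}$. The bound on $P(B_2)$ follows in the same way from $\max(\tau,u/2)\geq\delta(1+u)/4$.
\end{proof}

\begin{theorem}\label{thm-range}
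Assume $(\A_1)$--$(\A_6)$. Let $x_T,u_T\geq1$, and let $\varrho_T,\omega_T$ be given by (\ref{rho}).

\noindent(i) $\mathcal E_T(M^\mu)\to0$ as $T\to\infty$ if and only if
\begin{equation}\label{cond}
x_T(T+u_T^2\omega_T)=o(e^{\theta T}),\qquad x_Te^{u_T^2/2}=o(T^{\eta-1}e^{\theta T}),\qquad u_T\varrho_T\to0.
\end{equation}
(ii) Suppose $u_T=o(T^{1-\eta})$. Then $\mathcal E_T(M^\alpha)\to0$ if
\begin{equation}\label{cond-alpha}
x_T(T+u_T^2\omega_T)=o(e^{\theta T}),\qquad x_T\sqrt{u_T}\,e^{u_T^2/2}=o(T^{\eta/2-1}e^{\theta T}),\qquad u_T\varrho_T\to0.
\end{equation}
When $\mu\neq0$, these conditions are also necessary.
\end{theorem}

\begin{proof}
Set $J(x,u):=\max\{J_1(x,u),J_2(x,u),u\varrho\}$. In both parts the conditions read $J(x_T,u_T)\to0$. The function $J$ is continuous and nondecreasing in each of $x,u\geq0$. If $J_2(x,u)$ is bounded, then $u^2\leq2\theta T$ for large $T$. Write
\[
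\mathcal R_{ij}(x,u):=\frac{P(i\Theta>x,\ jM>u)}{P(\CC>x)\tPhi(u)},\qquad
\mathcal R^0_{ij}(x,u):=\frac{P(i\Theta>x\mid jZ>u)}{P(\CC>x)}.
\]
Suppose that $J_2(x,u)\to0$ along a sequence, and apply Lemma \ref{lem-sand} with $\delta=J_2(x,u)^{1/2}$. Then $\tPhi(u\pm\tau)\sim\tPhi(u)$, and (\ref{J2}) yields
\begin{equation}\label{transfer}
(1-o(1))\mathcal R^0_{ij}(x,u+\tau)-o(1)\leq\mathcal R_{ij}(x,u)\leq(1+o(1))\mathcal R^0_{ij}(x,u-\tau)+o(1).
\end{equation}
Since $\tau\to0$ and $\omega\leq CT$, replacing $u$ by $u\pm\tau$ does not affect the hypotheses of Lemma \ref{lem-cond}.

\emph{Sufficiency.} Let $J(x_T,u_T)\to0$. Along any sequence with $0\leq x\leq x_T$ and $0\leq u\leq u_T$, (\ref{transfer}) and Lemma \ref{lem-cond}(b) give $\mathcal R_{ij}(x,u)\to1$. Hence $\mathcal E_T(M)\to0$.

\emph{Necessity.} Suppose that $\mathcal E_T(M)\to0$, while $J(x_T,u_T)\geq k>0$ along a sequence. Since $J(1,1)\to0$, we can choose $(x,u)\in[1,x_T]\times[1,u_T]$ with $J(x,u)=k$. Then $u^2\leq2\theta T$. After extraction, $u$ has a limit in $[1,\infty]$ and
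\[
J_1(x,u)\to k_1,\qquad J_2(x,u)\to k_2,\qquad u\Cov(W,Z)\to a,\qquad u\Cov(U,Z)\to a'.
\]
We show that these four limits vanish, which contradicts $k>0$.

\emph{Step 1: $a=a'=0$.} Fix $x'\in(0,1]$ and $t\in[0,\frac12]$. Then $J_2(x',tu)\to0$, and $\mathcal R_{i1}(x',tu)\to1$ for $i=\pm1$. By (\ref{transfer}) and Lemma \ref{lem-cond}(a),
\[
P\left(2\theta\,\frac{|\sigma N+ta'|}{|W+ta|}>x'\right)=P(|\CC|>x')\in(0,1).
\]
The left-hand side is the measure of a fixed set under a non-degenerate Gaussian law whose mean is affine in $t$. It is therefore real analytic in $t$, and the equality holds for all $t\in\R$. Suppose $(a,a')\neq(0,0)$. As $t\to\infty$, the random variable on the left tends almost surely to the constant $2\theta|a'|/|a|\in[0,\infty]$. For $x'$ different from this constant, the left-hand side tends to $0$ or $1$, which is impossible. Hence $u\varrho\to0$.

\emph{Step 2: $k_1=0$.} We have $J_2(x,u/2)\to0$. If $u\to\infty$, this follows from $J_2(x,u)\leq k$. If $u$ is bounded, it follows from
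\begin{equation}\label{bounded}
J_2(x,u)\leq CT^{-\nu\eta}J_1(x,u).
\end{equation}
If $k_1>0$, then $J_1(x,u/2)\asymp1$. By (\ref{transfer}) and Lemma \ref{lem-cond}(c), $\limsup\mathcal R_{11}(x,u/2)<1$, contrary to $\mathcal E_T(M)\to0$.

\emph{Step 3: $k_2=0$.} Suppose $k_2>0$. Then $u\to\infty$ by (\ref{bounded}), and $\psi_\nu(u)\asymp P(\CC>x)\tPhi(u)$ by (\ref{J2}). Lemma \ref{lem-sand} with $\delta=u^{-1/2}$ gives $P(B_1)=o(\psi_\nu(u))$. By Steps 1 and 2, Lemma \ref{lem-cond}(b) applies. Summing over the four pairs of signs, we get
\begin{equation}\label{part1}
P(|\Theta|>x,\ |M|>u,\ |Z|>u)\geq(4-o(1))P(\CC>x)\tPhi(u).
\end{equation}
Since $xTe^{-\theta T}\to0$, the inequality $|\Delta|>1/T$ implies $|\Theta|>x$. Therefore
\begin{equation}\label{part2}
P(|\Theta|>x,\ |M|>u,\ |Z|\leq u)\geq P(|\Delta|>1/T,\ |R|>2u\ell,\ |Z|\leq u).
\end{equation}
We claim that the right-hand side is at least $c\psi_\nu(u)$. For $M^\mu$ this is Lemma \ref{lem-heavy}(a). For $M^\alpha$ and $\mu\neq0$, put $\varepsilon:=8u\ell/(|\alpha|T)$. Then $\varepsilon\to0$ and $T\varepsilon\to\infty$. On the event $\{|\Delta|>\varepsilon,\ |Z|\leq u,\ |R^\mu|\leq u\ell\}$, (\ref{R}) gives, for large $T$,
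\[
|R^\alpha|\geq\varepsilon|\alpha|T/2-u\ell=3u\ell.
\]
By Lemma \ref{lem-heavy}(b) and (\ref{bmu}), this event has probability at least $c\psi_{1/2}(u)-C\psi_1(u)$. Since $\psi_1(u)=o(\psi_{1/2}(u))$, the claim follows.

Adding (\ref{part1}) and (\ref{part2}) now gives $\liminf\sum_{i,j}\mathcal R_{ij}(x,u)>4$. This contradicts $\mathcal E_T(M)\to0$ and completes the proof.
\end{proof}

\begin{remark}
Conditions (\ref{cond}) and (\ref{cond-alpha}) hold for bounded $x_T$ and $u_T$. Under $(\A_6)$, Theorem \ref{thm-range} thus contains both joint limit laws of \cite{EE}. Each condition rules out a different failure. The first keeps the energy $Q$ from deforming the Cauchy-type tail. The second keeps the remainder $R$ from producing both deviations at once. The third keeps a large value of $Z$ from shifting the numerator and the denominator of the Cauchy-type ratio.
\end{remark}

\subsection{Tails beyond the range}

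Two corrections remove every restriction on $u$. We keep the correlations at time $T$, by using the ratio of Gaussian variables
\[
\CC_T:=\frac{2\theta U}{W_T},\qquad W_T:=e^{-\theta T}\xi,
\]
and we add the contribution of $R^\mu$.

\begin{theorem}\label{thm-global}
Assume $(\A_1)$--$(\A_6)$. Let $0\leq\theta'<\theta$ and $j\in\{-1,1\}$. As $T\to\infty$, uniformly in $0\leq x\leq e^{\theta'T}$ and $u\geq0$,
\[
P\left(|\Theta_T|\geq x,\ jM_T^\mu>u\right)=(1+o(1))\left(P\left(|\CC_T|\geq x,\ jZ>u\right)+\frac{2\theta\sigma^2p_0\,Te^{-\theta T}}{\ell_T(1+u)}\right).
\]
In particular, (\ref{level}) holds.
\end{theorem}

\begin{proof}
We argue along an arbitrary sequence of admissible $(T,x,u)$ with $T\to\infty$. Denote the two terms in the last bracket by $\Pi$ and $\Psi$. Put
\[
g(w):=P^w(|\CC_T|\geq x),\qquad \widetilde g(w):=P^w(|\Theta|\geq x).
\]

\emph{Step 1.} We show that, uniformly in $|w|\leq2\sqrt{\theta T}$,
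\begin{equation}\label{g}
g(w)\geq\frac{e^{-o(T)}}{1+x},\qquad \widetilde g(w)=(1+o(1))g(w).
\end{equation}
By Lemma \ref{lem-second}, under $P^w$ the Gaussian vector $(U,W_T)$ has mean $o(\sqrt T)$, and its covariance matrix tends to $\operatorname{diag}(\sigma^2,v^2)$. Its density is thus at least $e^{-o(T)}$ on the rectangle $[1,2]\times(0,\frac{1\wedge2\theta}{1+x}]$, where $|\CC_T|\geq x$. This proves the lower bound.

The marginal densities of $U$ and $W_T$ are uniformly bounded, and so is the conditional density of each given the other. Let $\delta:=(\theta-\theta')/2$. Then
\[
P^w(|U\xi|\leq e^{\delta T})\leq CE^w\min\left(1,e^{-(\theta-\delta)T}/|U|\right)\leq CTe^{-(\theta'+\delta)T}.
\]
Since $E^w\Lambda=O(T^2)$, Markov's inequality with a high moment and Lemma \ref{lem-app} give $P^w(\Lambda>e^{\delta T/3})\leq Ce^{-\theta T}$. Outside these two events we have $|\xi|\geq e^{5\delta T/6}$, and (\ref{id}) yields
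\[
\frac{\Theta}{\CC_T}=\frac{1+(U^2-b^2-S)/(2U\xi)}{1+S/\xi^2}=1+O(e^{-2\delta T/3}).
\]
If, in addition, exactly one of $|\Theta|\geq x$ and $|\CC_T|\geq x$ holds, then $\big||\CC_T|-x\big|\leq xe^{-\delta T/2}$. For $x\leq1$, this confines $|U|$, given $W_T$, to an interval of length at most $C|W_T|e^{-\delta T/2}$. For $x>1$, it confines $|W_T|$, given $U$, to an interval of length at most $C|U|e^{-\delta T/2}/x$. Collecting these bounds and using $1+x\leq2e^{\theta'T}$, we find
\[
|\widetilde g(w)-g(w)|\leq\frac{CTe^{-\delta T/2}}{1+x},
\]
which proves (\ref{g}). Since $\tPhi(u\vee2\sqrt{\theta T})=o(\Psi)$, integration over $jw>u$ gives
\begin{equation}\label{g2}
P(|\Theta|\geq x,\ jZ>u)=\Pi+o(\Pi+\Psi).
\end{equation}

\emph{Step 2.} Let $B$ be the symmetric difference of $\{jM^\mu>u\}$ and $\{jZ>u\}$. On $B$ we have $|R^\mu|\geq\ell|u-jZ|$. By (\ref{bmu}), for every $s\geq0$,
\begin{equation}\label{B}
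P(B,\ |Z|\geq s)\leq C\int_{|w|\geq s}(1+w^2)e^{-w^2/2}\min\left(1,\frac{Te^{-\theta T}}{|u-jw|}\right)dw\leq CT^2e^{-\theta T}e^{-s^2/4}.
\end{equation}

Suppose first that $u\leq T^{1/4}$. By (\ref{g}), $\Pi\geq e^{-\theta'T-o(T)}$. Hence $\Psi=o(\Pi)$, and (\ref{B}) with $s=0$ gives $P(B)=o(\Pi)$. The result follows from (\ref{g2}).

Suppose next that $u>T^{1/4}$. For $s=\sqrt u$, the right-hand side of (\ref{B}) is $o(\Psi)$. With (\ref{g2}), this gives
\[
P\left(|\Theta|\geq x,\ jM^\mu>u,\ |Z|>\sqrt u\right)=\Pi+o(\Pi+\Psi).
\]
On $\{|Z|\leq\sqrt u\}$, the event $\{jM^\mu>u\}$ contains $\{jR^\mu>(u+\sqrt u)\ell\}$ and is contained in $\{jR^\mu>(u-\sqrt u)\ell\}$. Moreover, $|\Delta|>1/T$ implies $|\Theta|\geq x$. Lemma \ref{lem-heavy}(a) therefore gives
\[
P\left(|\Theta|\geq x,\ jM^\mu>u,\ |Z|\leq\sqrt u\right)\sim\Psi.
\]
Adding the last two estimates ends the proof.
\end{proof}

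\begin{corollary}\label{cor}
Assume $(\A_1)$--$(\A_6)$.

\noindent(i) For $u_T\geq0$, we have $P(\pm M_T^\mu>u_T)\sim\tPhi(u_T)$ if and only if
\[
u_T^2-2\theta T+2(1-\eta)\log T\longrightarrow-\infty.
\]
(ii) Fix $\varepsilon>0$. If $\eta<\frac12$, or if $\eta=\frac12$ and $\theta\varepsilon^2>2\lambda^2$, then
\[
P(|\widetilde\mu_T-\mu|>\varepsilon)\sim\frac{4\sigma^2p_0}{\varepsilon}\,e^{-\theta T}.
\]
If $\eta>\frac12$, or if $\eta=\frac12$ and $\theta\varepsilon^2<2\lambda^2$, then $P(|\widetilde\mu_T-\mu|>\varepsilon)\sim2\tPhi((\theta T-2)\varepsilon/\ell_T)$.
\end{corollary}

\begin{proof}
In (\ref{level}), the ratio of the second term to the first is of exact order $T^{1-\eta}e^{u^2/2-\theta T}$. This gives (i). For (ii), take $u=(\theta T-2)\varepsilon/\ell_T\sim\theta\varepsilon T^{1-\eta}/\lambda$.
\end{proof}

\section{Applications to Gaussian Vasicek processes}\label{sec-app}

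The conditions of Theorem \ref{thm-range} become explicit once $\varrho_T$ and $\omega_T$ are estimated. One lemma covers the three examples. Let $r(s,t):=E(G_sG_t)$ and $h_*:=h\wedge(1-h)$.

\begin{lemma}\label{lem-ex}
Let $h\in(0,1)$ and $\lambda,k>0$. Suppose that $(\A_1)$ holds with $\gamma=h$, that $r(t,t)=\lambda^2t^{2h}$, that $r$ is continuously differentiable on $\{0<s<t\}$, and that
\begin{gather}
\lim_{T\to\infty}E[(G_{T+t}-G_T)^2]=kt^{2h}\quad\mbox{for each }t>0,\label{B1}\\
|\partial_sr(s,t)|\leq C\left(s^{2h-1}+(t-s)^{2h-1}\right),\qquad\lim_{t\to\infty}\partial_tr(s,t)=0\quad\mbox{for each }s>0.\label{B2}
\end{gather}
Then $(\A_2)$--$(\A_5)$ hold with $\eta=h$ and $\sigma^2=kh\Gamma(2h)\theta^{-2h}$, and
\[
\varrho_T\asymp T^{-h_*},\qquad \omega_T=O(T^{1-2h_*}),\qquad \ell_T=\lambda T^h\left(1+O(T^{-2h_*})\right).
\]
Consequently, (\ref{cond}) is equivalent to (\ref{range-h}).
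\end{lemma}

\begin{proof}
Condition $(\A_2)$ is immediate. By (\ref{Y}), (\ref{B1}), polarization and dominated convergence,
\[
E(Y_T^2)\to\frac{k\theta^2}2\int_0^\infty\!\!\int_0^\infty e^{-\theta(s+t)}\left(s^{2h}+t^{2h}-|t-s|^{2h}\right)dsdt=\frac{k\Gamma(2h+1)}{2\theta^{2h}}=\sigma^2.
\]
In the same way, the limit in (\ref{B2}) gives
\[
E(G_sY_T)=\theta\int_0^\infty e^{-\theta t}\left(r(s,T)-r(s,T-t)\right)dt\to0.
\]
Thus $(\A_3)$ and $(\A_4)$ hold.

Integrating the bound in (\ref{B2}), we get, for $0\leq s\leq t\leq T$,
\[
|E[G_T(G_t-G_s)]|\leq C\left((t-s)^{2h}+(t-s)T^{2h-1}\right).
\]
Insert this in (\ref{Y}) and in the definition of $W$, where the integral over $s>T$ is exponentially small. We obtain
\[
\sup_{t\leq T}|E(G_TY_t)|+|\Cov(G_T,W)|\leq C(1+T^{2h-1})\leq CT^{h-h_*}.
\]
These two bounds imply $(\A_5)$, the estimate on $\ell_T$, and the upper bounds on $\varrho_T$ and $\omega_T$.

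For the lower bound on $\varrho_T$, write
\[
2E[G_T(G_T-G_{T-s})]=\lambda^2\left(T^{2h}-(T-s)_+^{2h}\right)+E[(G_T-G_{T-s})^2].
\]
By (\ref{Y}), $E(G_TY_T)=(1+o(1))(h\lambda^2\theta^{-1}T^{2h-1}+\sigma^2)$. Hence
\begin{align*}
\ell_T\Cov(U,Z)&=\Big(1+\frac2{\theta T}\Big)E(G_TY_T)-2E(Y_T^2)-\frac{\lambda^2}\theta T^{2h-1}\\
&=-(1+o(1))\Big(\sigma^2+\frac{(1-h)\lambda^2}\theta T^{2h-1}\Big),
\end{align*}
so that $\varrho_T\geq cT^{-h_*}$. Finally, $u_T=o(T^{h_*})$ implies $u_T^2\omega_T=o(T)$, which gives the last assertion.
\end{proof}

\begin{remark}
In the setting of Lemma \ref{lem-ex}, $M_T^\mu$ equals $\theta\lambda^{-1}T^{1-h}(\widetilde\mu_T-\mu)$ times a deterministic factor $1+O(T^{-2h_*})$. Under (\ref{range-h}), $u_T^2T^{-2h_*}\to0$. The sufficiency part of Theorem \ref{thm-range}(i) therefore also holds with the normalization used in (\ref{old}).
\end{remark}

\subsection{Fractional Vasicek process}\label{sec-f}

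For fractional Brownian motion, $r(s,t)=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$ and $E[(G_t-G_s)^2]=|t-s|^{2H}$. For $0<s<t$,
\[
\partial_sr=H\left(s^{2H-1}+(t-s)^{2H-1}\right),\qquad \partial_tr=H\left(t^{2H-1}-(t-s)^{2H-1}\right).
\]
So Lemma \ref{lem-ex} applies with $h=H$ and $\lambda=k=1$. The variance of $W$ is the double integral computed in its proof. Thus $v^2=\sigma^2=H\Gamma(2H)\theta^{-2H}$, and $(\A_6)$ holds. Theorem \ref{thm-range} and Corollary \ref{cor} give the following.

\begin{proposition}
Let $G$ be a fractional Brownian motion with $H\in(0,1)$, and let $x_T,u_T\geq1$. Then $\mathcal E_T(M^\mu)\to0$ if and only if (\ref{range-h}) holds with $h=H$. Theorems \ref{thm-range}(ii) and \ref{thm-global} apply with $\eta=H$. If $H<\frac12$, then for each $\varepsilon>0$,
\[
P(|\widetilde\mu_T-\mu|>\varepsilon)\sim\frac{4\sigma}{\varepsilon\sqrt{2\pi}}\exp\left(-\frac{\mu^2}{2\sigma^2}-\theta T\right),\qquad \sigma^2=\frac{H\Gamma(2H)}{\theta^{2H}}.
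\]
\end{proposition}

\subsection{Subfractional Vasicek process}\label{sec-s}

Subfractional Brownian motion has covariance $r(s,t)=s^{2H}+t^{2H}-\frac12((s+t)^{2H}+|t-s|^{2H})$. Hence
\[
E[(G_t-G_s)^2]=|t-s|^{2H}+\left[(s+t)^{2H}-2^{2H-1}(s^{2H}+t^{2H})\right].
\]
This is at most $2|t-s|^{2H}$, see \cite{BGT}. The bracket is a second difference, of order $s^{2H-2}$ when $t-s$ is fixed. So (\ref{B1}) holds with $k=1$. For $0<s<t$,
\[
\partial_sr=H\left(2s^{2H-1}-(s+t)^{2H-1}+(t-s)^{2H-1}\right),
\]
and $\partial_tr=O(t^{2H-3})$ for fixed $s$. Since $s+t\asymp\max(s,t-s)$, (\ref{B2}) follows. By \cite[Section 4.2]{EE}, $v^2=(1-H)\Gamma(2H+1)\theta^{-2H}$, which is positive.

\begin{proposition}
Let $G$ be a subfractional Brownian motion with $H\in(0,1)$, and let $x_T,u_T\geq1$. Then $\mathcal E_T(M^\mu)\to0$ if and only if (\ref{range-h}) holds with $h=H$. Theorems \ref{thm-range}(ii) and \ref{thm-global} and Corollary \ref{cor} apply with
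\[
\eta=H,\qquad\lambda^2=2-2^{2H-1},\qquad\sigma^2=\frac{H\Gamma(2H)}{\theta^{2H}},\qquad v^2=\frac{(1-H)\Gamma(2H+1)}{\theta^{2H}}.
\]
\end{proposition}

\subsection{Bifractional Vasicek process}\label{sec-b}

Bifractional Brownian motion has covariance $r(s,t)=2^{-K}((s^{2H}+t^{2H})^K-|t-s|^{2HK})$. With $h=HK$,
\[
E[(G_t-G_s)^2]=2^{1-K}|t-s|^{2h}+\left[s^{2h}+t^{2h}-2^{1-K}(s^{2H}+t^{2H})^K\right].
\]
The bracket is nonpositive by concavity, which gives $(\A_1)$. It is also smooth on $(0,\infty)^2$, symmetric, homogeneous of degree $2h$, and zero on the diagonal. It is therefore $O(s^{2h-2})$ when $t-s$ is fixed, and (\ref{B1}) holds with $k=2^{1-K}$. For $0<s<t$,
\[
0\leq\partial_sr=2^{1-K}h\left(s^{2H-1}(s^{2H}+t^{2H})^{K-1}+(t-s)^{2h-1}\right)\leq2\left(s^{2h-1}+(t-s)^{2h-1}\right).
\]
For fixed $s$, $\partial_tr=O(t^{2h-1-2H}+t^{2h-2})\to0$. This proves (\ref{B2}). Finally $r>0$ on $(0,\infty)^2$, so that
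\[
v^2=\theta^2\int_0^\infty\!\!\int_0^\infty e^{-\theta(s+t)}r(s,t)dsdt>0.
\]

\begin{proposition}
Let $G$ be a bifractional Brownian motion with $(H,K)\in(0,1)\times(0,1]$, and let $x_T,u_T\geq1$. Then $\mathcal E_T(M^\mu)\to0$ if and only if (\ref{range-h}) holds with $h=HK$. Theorems \ref{thm-range}(ii) and \ref{thm-global} and Corollary \ref{cor} apply with
\[
\eta=HK,\qquad\lambda=1,\qquad\sigma^2=2^{1-K}\,\frac{HK\,\Gamma(2HK)}{\theta^{2HK}}.
\]
\end{proposition}

\begin{remark}
The factor $2^{1-K}$, which comes from (\ref{B1}), is missing from the value of $\sigma^2$ given in Section 4.3 of the arXiv version of \cite{EE}.
\end{remark}

\section{Appendix: Gaussian conditioning}

Let $(\Xi,\mathbf H)$ be jointly Gaussian, not necessarily centered. Here $\Xi$ is real, with variance $\varsigma^2>0$ and density $f$, and $\mathbf H$ takes values in a separable Hilbert space with norm $|\cdot|$. The vector $\mathbf H-\varsigma^{-2}\Cov(\mathbf H,\Xi)\Xi$ is independent of $\Xi$. A version of the law of $\mathbf H$ given $\Xi=z$ is therefore the law of
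\begin{equation}\label{reg}
\mathbf H+\Cov(\mathbf H,\Xi)\,\frac{z-\Xi}{\varsigma^2}.
\end{equation}

\begin{lemma}\label{lem-app}
Let $m^2:=E|\mathbf H|^2$. For each integer $n\geq0$, $E|\mathbf H|^n\leq C_nm^n$. For $n\in\{1,2\}$, $z\in\R$ and $y>0$,
\begin{align}
f(z)\,P\left(|\mathbf H|^n\geq y\mid\Xi=z\right)&\leq\frac C\varsigma\min\left(1,\frac{m^{2n}}{y^2}\right),\label{dom}\\
P\left(|\Xi|\leq|\mathbf H|^n\right)&\leq\frac{Cm^n}\varsigma.\label{small}
\end{align}
The constant $C$ is absolute, and $C_n$ depends only on $n$.
\end{lemma}

\begin{proof}
Let $H_k$ be the coordinates of $\mathbf H$ in an orthonormal basis. They are real Gaussian variables. For $n\geq1$, Minkowski's inequality gives
\[
\Big\|\sum_kH_k^2\Big\|_{L^n}\leq\sum_k\|H_k\|_{L^{2n}}^2\leq C_nm^2,
\]
which proves the moment bound. Since $|\Cov(\mathbf H,\Xi)|\leq m\varsigma$, (\ref{reg}) yields
\[
E\left(|\mathbf H|^n\mid\Xi=z\right)\leq C_nm^n\left(1+\frac{|z-E\Xi|}\varsigma\right)^n.
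\]
The Gaussian factor in $f(z)$ absorbs the polynomial. Hence $f(z)E(|\mathbf H|^n\mid\Xi=z)\leq C_nm^n/\varsigma$ for all $n\geq0$ and all $z$. Markov's inequality now gives (\ref{dom}). Taking $y=|z|$ in (\ref{dom}) and integrating over $z$ gives (\ref{small}).
\end{proof}

\end{document}
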